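\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\VC}{\mathsf{VC}}

\title{Oracle-Efficient Hybrid Online Learning via Random Windows:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{oracle-efficient} online learning with adversarial labels and
i.i.d.\ features from an \emph{unknown} distribution. \citet{wu2024} proved that
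a class of Rademacher complexity $O(T^q)$ admits regret
$\tilde O(T^{\frac{2-q}{3-2q}})$ under convex Lipschitz losses, with
$\tilde O(\sqrt T)$ calls to an ERM oracle per round. We give a short, elementary
proof of their theorem. Our predictor attaches random signs to a random
\emph{window} of past features and outputs the scaled difference of two ERM
values. Its analysis uses only telescoping sums and one exponential-moment bound.
The proof also yields more: the regret is $\tilde O(T^{\frac{1}{2-q}})$,
\emph{two} oracle calls per round suffice, and the loss need not be convex.
\end{abstract}

\section{Introduction}

We revisit \emph{hybrid} online learning \citep{lazaric2012}, in which the
features are i.i.d.\ and an adversary chooses each label after seeing its feature.
A learner that can sample from the feature distribution can reduce this problem to
empirical risk minimization (ERM) by \emph{random play-out}
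\citep{rakhlin2012,block2022}: it hallucinates the future features, gives them
random signs, and calls an ERM oracle on the real and hallucinated data together.
When the distribution is \emph{unknown}, only past features are available for this
purpose. The adversary has seen those features too, and can choose its labels
accordingly.

\citet{wu2024} were the first to overcome this difficulty. Their theorem covers
every real-valued class with a polynomial bound on its Rademacher complexity. Its
proof compares two surrogate relaxations, and uses the minimax theorem, two
symmetrization arguments, a decoupling argument for sampling without replacement,
and a numerical solver for the min-max problem that defines each prediction. Later
work obtained nearly optimal dependence on the horizon for constrained adversaries
\citep{okoroafor2026}, binary classes \citep{buzaglo2026} and parametric classes
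\citep{voitovych2026}, but these results do not contain the general theorem. This
paper proves the general theorem from first principles, in three short lemmas.

\paragraph{Problem formulation.}
Fix a feature space $\cX$, a nonempty class $\cH\subset[0,1]^{\cX}$, and a loss
$\ell:[0,1]^2\to\mathbb R^+$ that is $L$-Lipschitz in each argument. In round $t$,
a feature $\x_t$ is drawn independently from an unknown distribution $\mu$, and the
adversary picks a label $y_t\in[0,1]$. The learner, who has seen
$\x^t=(\x_1,\dots,\x_t)$ and $y^{t-1}$, draws a prediction $\hat y_t\in[0,1]$ from a
distribution $\Phi(\x^t,y^{t-1})$ and then observes $y_t$. The hybrid minimax regret
of the rule $\Phi$ is
\begin{equation}\label{eq:regret}
\tilde r_T(\cH,\Phi)=\sup_\mu\E_{\x_1}\sup_{y_1}\E_{\hat y_1}\cdots
\E_{\x_T}\sup_{y_T}\E_{\hat y_T}
\left[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right].
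\end{equation}

\subsection{Results and Techniques}

\begin{theorem}[Informal]\label{thm:informal}
If $\cH$ has Rademacher complexity $O(T^q)$ with $q\in[\frac12,1]$, then two oracle
calls per round suffice for regret $\tilde O(T^{\frac1{2-q}})$. This is
$\tilde O(T^{\frac23})$ for a VC class, and
$\tilde O(T^{\max\{\frac23,\frac p{p+1}\}})$ for a class whose
$\alpha$-fat-shattering dimension is $O(\alpha^{-p})$.
\end{theorem}

The corresponding exponents of \citet{wu2024} are $\frac{2-q}{3-2q}$, $\frac34$ and
$\max\{\frac34,\frac{p+1}{p+2}\}$. Corollary~\ref{cor:wss} recovers all of their
main theorem, including the logarithmic factors and the oracle complexity. For VC
classes our rate is not the best known: \citet{buzaglo2026} obtain
$\tilde O(\sqrt T)$ with Gaussian perturbations, by a change-of-measure analysis of
disagreement regions. \citet{voitovych2026} obtain this rate even for smoothed
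features, by comparing Gaussian perturbations with exponential weights over a cover.
For fat-shattering classes their exponent is $\frac{2p+1}{2p+2}$, with $t$ oracle
calls in round $t$. This exceeds the exponent of \citet{wu2024} when $p>1$, and ours
when $p>\frac12$.

We keep three ideas of \citet{wu2024}: restart in epochs, hallucinate from earlier
epochs, and take a union bound over the discretized labels of the current epoch. The
proof becomes short through three choices in the design of the predictor.

\paragraph{A closed-form prediction.}
We predict a difference of two ERM values. Formulas of this kind are known for
absolute and linearized losses
\citep{cesabianchi2011,rakhlin2012,blockpolyanskiy2023}. We apply the formula to the
original losses, where a one-line inequality justifies it for every Lipschitz loss
(Lemma~\ref{lem:step}). No min-max problem has to be analyzed or solved.

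\paragraph{A play-out of random length.}
The number of hallucinated features is uniformly random, with the same law in every
round of an epoch. A single potential then serves the whole epoch, and the average
cost of a \emph{past} feature telescopes (Lemma~\ref{lem:past}). Random play-out
lengths appear earlier in \citet{luo2014}, for unknown horizons, and in
\citet{haghtalab2022}, who draw a Poisson number of samples from a known
distribution.

\paragraph{Consecutive features.}
The hallucinated features form a window of the past. The feature that follows a
window is independent of that window and of everything before it. Sliding the window
therefore gives a supermartingale, and the usual Chernoff argument transfers the
bound from past features to a \emph{fresh} one (Lemma~\ref{lem:fresh}). Transfers
from past to fresh features, by other arguments, are also central in
\citet{block2024}, \citet{buzaglo2026} and \citet{voitovych2026}.

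\section{Notation and Preliminaries}

Logarithms are natural, and $\tilde O$ hides powers of $\log T$. As is implicit in
\eqref{eq:regret}, all suprema are assumed measurable.

\paragraph{The oracle.}
We use the same \emph{mixed} ERM oracle as \citet{wu2024}, who take it from
\citet{block2022}. Given pairs $(\x_i,y_i)$, features $\tilde\x_k$, signs
$\epsilon_k\in\{\pm1\}$ and a weight $C>0$, it returns
\begin{equation}\label{eq:oracle}
\inf_{h\in\cH}\Big\{\sum_i\ell(h(\x_i),y_i)+C\sum_k\epsilon_kh(\tilde\x_k)\Big\}.
\end{equation}
We need only this value, not a minimizer. A rule is \emph{oracle-efficient} if round
$t$ takes time polynomial in $t$, counting an oracle call as one step.

\paragraph{Adaptive adversaries.}
The quantity \eqref{eq:regret} is the supremum of the expected regret over $\mu$ and
over strategies that choose $y_t$ as a function of $(\x^t,\hat y^{t-1})$. We fix
$\mu$ and such a strategy, and use two properties of the resulting process:
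\begin{itemize}
\item[(I1)] $\x_t$ is independent of $(\x^{t-1},y^{t-1})$;
\item[(I2)] the randomness drawn by the learner in round $t$ is independent of
$(\x^t,y^t)$.
\end{itemize}

\paragraph{Normalization.}
Dividing $\ell$ by $L$ divides the regret by $L$, and an oracle call for $\ell/L$
with $C=1$ is a rescaled call for $\ell$ with $C=L$. We therefore take $L=1$ in
Section~\ref{sec:side} and in the proof of Theorem~\ref{thm:main}.

\section{Oracle-Efficient Regret Bounds via Random Windows}

\begin{definition}
The Rademacher complexity of $\cH$ at horizon $n$ is
$\Rad_n(\cH)=\sup_{\x^n\in\cX^n}\E_\epsilon\sup_{h\in\cH}\sum_{i=1}^n\epsilon_ih(\x_i)$,
where the $\epsilon_i$ are independent uniform signs.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $q\in[\frac12,1]$ and $\beta=\frac1{2-q}$, and let $\ell$ be $L$-Lipschitz in
each argument. There is an oracle-efficient rule $\Psi$, which makes at most two
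oracle calls per round and does not depend on $T$, with the following property. If
$c\ge1$ and $\Rad_n(\cH)\le cn^q$ for all $n\le T$, then
\[
\tilde r_T(\cH,\Psi)\le 25\,cL\,T^{\beta}\,(\log(eT))^{1-\beta}.
\]
\end{theorem}

\begin{corollary}[Main theorem of \citealp{wu2024}]\label{cor:wss}
If $\Rad_T(\cH)\le O(T^q)$ with $q\in[\frac12,1]$, then an oracle-efficient rule with
$O(L\sqrt T\log T)$ calls per round (in fact, two) has hybrid minimax regret
\[
O\Big(L\sqrt{\log(LT)}\;T^{\frac{2-q}{3-2q}}\Big).
\]
The regret is $O(L\sqrt{\VC(\cH)\log(LT)}\,T^{\frac34})$ for a binary class of finite
VC dimension, and $\tilde O(LT^{\max\{\frac34,\frac{p+1}{p+2}\}})$ for a class with
$\alpha$-fat-shattering dimension $O(\alpha^{-p})$, $p>0$.
\end{corollary}

\subsection{Regret of One Epoch with Side-Information}\label{sec:side}

Consider an epoch made of the rounds $S+1,\dots,S+M$, where $1\le M\le S$. The
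earlier features $\x^S$ are side-information, known to both players. Let $N=S-M+1$.

\paragraph{Predictor via a random window.}
For a bounded function $F:\cH\to\mathbb R$, write $V(F)=\sup_{h\in\cH}F(h)$. For
$\x\in\cX$, let $\delta_\x$ be the function $h\mapsto h(\x)$. Define a
\emph{prediction} and its \emph{cost} by
\[
P(F,\x)=\frac{V(F+\delta_\x)-V(F-\delta_\x)}2,\qquad
D(F,\x)=\frac{V(F+\delta_\x)+V(F-\delta_\x)}2-V(F).
\]
Let $\bar y_s$ be $y_s$ rounded to the nearest multiple of $1/M$. The score of $h$ in
the current epoch, and the signed window of length $j$ after position $r$, are
\[
F_t(h)=-\sum_{s=S+1}^{t}\ell(h(\x_s),\bar y_s),\qquad
W_{r,j}(h)=\sum_{i=1}^{j}\epsilon_i\,h(\x_{r+i}).
\]
Here $0\le r<N$ and $0\le j\le M$, so every window lies within $\x^S$. In each round
$t$ of the epoch the learner does the following.
\begin{enumerate}
\item Draw $r\in\{0,\dots,N-1\}$, $j\in\{0,\dots,M-1\}$ and $\epsilon\in\{\pm1\}^M$
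afresh, uniformly and independently, and set $W^{(t)}=W_{r,j}$.
\item Predict
\begin{equation}\label{eq:predictor}
\hat y_t=P\big(F_{t-1}+W^{(t)},\x_t\big).
\end{equation}
\end{enumerate}
Both numbers $-V(F_{t-1}+W^{(t)}\pm\delta_{\x_t})$ have the form \eqref{eq:oracle}.
A round thus takes two oracle calls, each on fewer than $2M$ points.

\paragraph{Analysis of the regret.}
We first show that $D$ pays for one round, whatever the label.

\begin{lemma}[One round]\label{lem:step}
For every bounded $F$ and every $\x$, we have $P(F,\x)\in[0,1]$ and
$D(F,\x)\in[0,\frac12]$. Moreover, for every $y\in[0,1]$,
\begin{equation}\label{eq:step}
\ell(P(F,\x),y)+\sup_{h\in\cH}\{F(h)-\ell(h(\x),y)\}\le V(F)+D(F,\x).
\end{equation}
\end{lemma}

\begin{proof}
Write $V_\pm=V(F\pm\delta_\x)$, $P=P(F,\x)$ and $D=D(F,\x)$. Since
$0\le\delta_\x\le1$, we have $V(F)-1\le V_-\le V(F)\le V_+\le V(F)+1$. Hence
$P\in[0,1]$ and $D\le\frac12$. Also $D\ge0$, because $F$ is the average of
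$F+\delta_\x$ and $F-\delta_\x$. As $\ell$ is $1$-Lipschitz, the left side of
\eqref{eq:step} is at most
\[
\sup_{h\in\cH}\{F(h)+|h(\x)-P|\}=\max\{V_+-P,\;V_-+P\}=\frac{V_++V_-}2=V(F)+D.
\qedhere
\]
\end{proof}

Next, for $0\le r<N$ and $0\le j<M$, consider the cost of the feature that
\emph{follows} a window, and the cost of a fresh feature:
\[
A_{r,j}(F)=\E_\epsilon D(F+W_{r,j},\x_{r+j+1}),\qquad
B_{r,j}(F)=\E_{\x\sim\mu}\E_\epsilon D(F+W_{r,j},\x).
\]
The first is small on average, with no assumption on the data.

\begin{lemma}[Past features]\label{lem:past}
For every $\x^S$, every bounded $F$ and every $r$,
\[
\sum_{j=0}^{M-1}A_{r,j}(F)\le\Rad_M(\cH),
\]
and $V(F)\le\E_\epsilon V(F+W_{r,j})\le V(F)+\Rad_M(\cH)$ for all $0\le j\le M$.
\end{lemma}

\begin{proof}
Let $v_j=\E_\epsilon V(F+W_{r,j})$. Averaging over $\epsilon_{j+1}$ gives
$v_{j+1}-v_j=A_{r,j}(F)\ge0$. Both claims follow, since $v_0=V(F)$ and
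$v_M\le V(F)+\E_\epsilon V(W_{r,M})\le V(F)+\Rad_M(\cH)$.
\end{proof}

The score $F_{t-1}$ depends on the side-information, but only through fewer than $M$
rounded labels. This is enough to pass from $A$ to $B$.

\begin{lemma}[A fresh feature]\label{lem:fresh}
In every round $t$ of the epoch,
\[
\E\,D\big(F_{t-1}+W^{(t)},\x_t\big)\le\frac{2\,\Rad_M(\cH)}M+\frac{M\log(M+1)}N .
\]
\end{lemma}

\begin{proof}
Condition throughout on $\x_{S+1},\dots,\x_{t-1}$. The features $\x^S$ are still
i.i.d., and $F_{t-1}$ lies in a fixed set $\cF$ of at most $(M+1)^M$ functions, one
for each sequence of rounded labels. For fixed $F\in\cF$ and $j$, put
\[
Z_j(F)=\sum_{r=0}^{N-1}\big(B_{r,j}(F)-2A_{r,j}(F)\big).
\]
The variable $A=A_{r,j}(F)\in[0,\frac12]$ is a function of $\x^{r+j+1}$, and its
conditional mean given $\x^{r+j}$ is $B=B_{r,j}(F)$. Since $e^{-2a}\le1-a$ on
$[0,\frac12]$,
\[
\E\big[e^{B-2A}\,\big|\,\x^{r+j}\big]\le e^{B}(1-B)\le1 .
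\]
The terms of $Z_j(F)$ with index below $r$ are functions of $\x^{r+j}$. Applying the
last display for $r=N-1,\dots,0$ in turn therefore gives $\E e^{Z_j(F)}\le1$. By
Jensen's inequality,
\[
\E Z_j(F_{t-1})\le\E\log\sum_{F\in\cF}e^{Z_j(F)}\le\log|\cF|\le M\log(M+1).
\]
Finally, by (I1) and (I2),
\[
\E\,D\big(F_{t-1}+W^{(t)},\x_t\big)
=\frac1{MN}\,\E\sum_{r,j}B_{r,j}(F_{t-1})
=\frac2{MN}\,\E\sum_{r,j}A_{r,j}(F_{t-1})+\frac1{MN}\sum_j\E Z_j(F_{t-1}).
\]
The first term on the right is at most $2\Rad_M(\cH)/M$ by Lemma~\ref{lem:past}, and
the second is at most $M\log(M+1)/N$.
\end{proof}

Summing over the epoch gives the regret bound with side-information.

\begin{theorem}\label{thm:epoch}
For every $\tau\in\{S+1,\dots,S+M\}$, the predictor \eqref{eq:predictor} satisfies
\[
\E\left[\sum_{t=S+1}^{\tau}\ell(\hat y_t,y_t)
-\inf_{h\in\cH}\sum_{t=S+1}^{\tau}\ell(h(\x_t),y_t)\right]
\le3\,\Rad_M(\cH)+1+\frac{M^2\log(M+1)}N .
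\]
\end{theorem}

\begin{proof}
Let $U(F)=\E_{r,j,\epsilon}V(F+W_{r,j})$, with $(r,j,\epsilon)$ drawn as in step~1
and $\x^S$ held fixed. Apply \eqref{eq:step} to $F_{t-1}+W^{(t)}$, $\x_t$ and
$\bar y_t$, and take expectations. By (I2),
\[
\E\,\ell(\hat y_t,\bar y_t)+\E\,U(F_t)
\le\E\,U(F_{t-1})+\E\,D\big(F_{t-1}+W^{(t)},\x_t\big).
\]
Lemma~\ref{lem:past} gives $U(F_\tau)\ge V(F_\tau)$ and $U(F_S)=U(0)\le\Rad_M(\cH)$.
Summing over $t$ and using Lemma~\ref{lem:fresh},
\[
\E\left[\sum_{t=S+1}^{\tau}\ell(\hat y_t,\bar y_t)+V(F_\tau)\right]
\le3\,\Rad_M(\cH)+\frac{M^2\log(M+1)}N .
\]
The left side is the expected regret for the rounded labels. Rounding changes each
loss by at most $\frac1{2M}$, so it changes the regret by at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Choosing the Epochs}

The rule $\Psi$ predicts $0$ in round $1$ and then runs \eqref{eq:predictor} in
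consecutive epochs. The epoch that begins after $S\ge1$ rounds has length
\[
M=\big\lceil u^\beta/2\big\rceil,\qquad\text{where }u=\frac S{\log(eS)}\in[1,S].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an epoch with $S<T$. We have $u^\beta/2\le M\le u^\beta$ and
$M\le\lceil S/2\rceil\le S$. Hence $N\ge S/2$ and $\log(M+1)\le\log(eS)$. Since
$\beta(q-1)=\beta-1$, the bound of Theorem~\ref{thm:epoch} is at most
\[
M\Big(4cM^{q-1}+\frac{2M}u\Big)
\le M\big(4\sqrt2\,c+2\big)u^{\beta-1}\le8cM\,u^{\beta-1}.
\]
Each of the $M$ indices $t\in\{S+1,\dots,S+M\}$ satisfies $t\le2S\le2T$, and so
$u\ge t/(2\log(eT))$. The total regret is at most the regret of round~$1$, which is
at most $1$, plus the sum of the regrets of the epochs. Therefore
\[
\tilde r_T(\cH,\Psi)
\le1+8c\sum_{t=1}^{2T}\Big(\frac t{2\log(eT)}\Big)^{\beta-1}
\le1+\frac{16c}\beta\,T^\beta(\log(eT))^{1-\beta},
\]
where we used $\sum_{t\le 2T}t^{\beta-1}\le(2T)^\beta/\beta$. The theorem follows
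because $\beta\ge\frac23$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wss}]
The identity $(2-q)^2-(3-2q)=(1-q)^2$ shows that $\beta\le\frac{2-q}{3-2q}$. As
$1-\beta\le\frac13$, Theorem~\ref{thm:main} gives the first bound. The other two
follow by inserting the classical estimates that \citet{wu2024} also use. A binary
class has $\Rad_n(\cH)\le O(\sqrt{\VC(\cH)\,n})$
\citep[Example~5.24]{wainwright2019}, so we take $q=\frac12$ and
$c=O(\sqrt{\VC(\cH)})$. A class with $\alpha$-fat-shattering dimension
$O(\alpha^{-p})$ has $\Rad_n(\cH)\le\tilde O(n^{q})$ for
$q=\max\{\frac12,\frac{p-1}p\}$ \citep{mendelson2003,block2022}. Here $c$ is
polylogarithmic in $T$, and
$\beta=\max\{\frac23,\frac p{p+1}\}\le\max\{\frac34,\frac{p+1}{p+2}\}$. These choices
also give the rates in Theorem~\ref{thm:informal}.
\end{proof}

\begin{remark}
The exponent $\frac1{2-q}$ comes from balancing $\Rad_M(\cH)$ against the cost of the
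union bound over the labels of an epoch. With sampling access to $\mu$, the exponent
$q$ is attainable for convex losses \citep{block2022}. Our argument does not decide
whether it is attainable for every real-valued class when $\mu$ is unknown and the
labels are adaptive.
\end{remark}

\end{document}
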